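# ERRORS-IN-VARIABLES REGRESSION IN PERSISTENT TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function with $k$ bounded derivatives is to be estimated at a point. The covariate is a stationary process, sampled $n$ times at spacing $\Delta$ and recorded with iid errors of known law. The regression errors are centered given the covariate path, with bounded covariance matrix. We show that serial dependence can improve the cross-sectional deconvolution rates by a power of $n$.

Let $\Delta=n^{-\gamma}$, and let the covariate be a known Gaussian process with polynomially decaying spectral density and exponentially decaying correlations. For a class of ordinary smooth errors containing the double exponential law, we find the exact order of the minimax risk at fixed confidence for all $0\le\gamma<1$, with at most one exception. There are up to four phases. In the first two, the optimal estimators are new: they use neighboring observations to screen the terms of a deconvoluting kernel sum. The exact order is also found for normal errors and $0<\gamma<1$.

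*Abbreviated title.* Deconvolution under Persistence

*AMS subject classification.* Primary 62G08. Secondary 62M10, 62C20.

*Key words and phrases.* Deconvolution; instrumental variables; minimax rates; near unit root; pre-averaging.

## 1 Introduction

Let $\xi$ be a stationary process in continuous time and put $U_i=\xi(i\Delta)$. We observe
$$X_i=U_i+\varepsilon_i,\qquad Y_i=m(U_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the measurement errors $\varepsilon_i$ are iid with a known law. When $\Delta$ is small, the neighbors of $X_i$ say a good deal about $U_i$. How much is this worth for estimating $m(u)$?

For independent data and $m$ with $k$ derivatives, Fan and Truong (1993) found the optimal rates. They are $n^{-k/(2k+2\beta+1)}$ for ordinary smooth errors of order $\beta$, and $(\log n)^{-k/2}$ for normal errors. Truong and Fan (1990) attained the same rates under strong mixing, and called them optimal because independent sequences are mixing. Related results under dependence are in Fan and Masry (1992) and Comte, Dedecker and Taupin (2008), and Kulik (2008) studies the harm done by long memory. The optimality argument concerns the least favorable dependence, however. It does not say what can be achieved with a given series.

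Work on noisy high-frequency data averages neighboring observations to reduce the error. See Gloter and Jacod (2001) and Jacod et al. (2009) for volatility, Schmisser (2011) for the drift, and Maillet and Szymanski (2024) for the invariant density. If $\xi$ moves by about $t^H$ in time $t$, averaging locates $U_i$ to within $w=\Delta^{H/(2H+1)}$, which suggests the rate $w^k$.

We determine the optimal rate for Gaussian covariates under the conditions of Section 3. Over a wide range of $\Delta$, it is faster by a power of $n$ than both the cross-sectional rate and $w^k$. For example, let $\{U_i\}$ be a Gaussian AR(1) series with unit variance and coefficient $\exp(-n^{-\gamma})$. Let the measurement errors be double exponential and $k=2$. Over the regression models of Condition 1, the minimax rate is as follows.

| $\gamma$ | $[0,\frac4{17}]$ | $[\frac4{17},\frac23)$ | $(\frac23,\frac45)$ | $[\frac45,1)$ |
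|---|---|---|---|---|
| rate | $n^{-(4+\gamma)/18}$ | $n^{-(4+5\gamma)/22}$ | $n^{-\gamma/2}/\log n$ | $n^{-2/5}$ |

The table starts at the rate $n^{-2/9}$ of Fan and Truong and ends at the error-free rate of Stone (1980).

The first two phases have a simple explanation. Only terms with $U_i$ near $u$ contribute to the mean of a deconvoluting kernel sum, whereas every term with $X_i$ near $u$ contributes to its variance. The neighbors are too coarse to resolve the bandwidth, but they allow us to discard all but a fraction $w$ of the useless terms. In the second phase, each remaining term can also be matched with many responses.

Apart from one logarithmic factor, our upper bounds need neither Gaussianity nor a mixing rate. The lower bounds hold for each Gaussian process in our class separately, even when its law is known.

Several ingredients are borrowed. Lagged measurements are classical instruments in linear models (Griliches and Hausman, 1986), and exact replicates are treated by Delaigle, Hall and Meister (2008). Local polynomial deconvolution is due to Delaigle, Fan and Carroll (2009), and the unbiased polynomials below appear in Chan and Mak (1985). Deconvolution of small errors goes back to Fan (1992). Our lower bounds translate the hidden path by slowly varying functions, in the spirit of McBryan and Spencer (1977).

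## 2 Estimators

Throughout, $u$ is fixed, $0<H<1$, $\Delta=\Delta_n\in(0,1]$ and $n\Delta\to\infty$. For a bandwidth $h$, set
$$w=\Delta^{H/(2H+1)},\qquad L=\lceil w^{-2}\rceil,\qquad L_h=\max(1,h^{1/H}/\Delta). \tag{2.1}$$
Roughly, the covariate needs $L_h$ steps to move a distance $h$. Note that $w\le(L\Delta)^H\le2w$, $L\Delta\le2$ and $L=o(n)$. Also $L_h\le w^{-2}$ when $h\le w$.

Let $I$ be the set of multiples of 3 in $[1,n-3L]$. For $i\in I$ define
$$\bar X_i=L^{-1}\sum_{j=0}^{L-1}X_{i+3j+1}.$$
Let $p(x)=(1,x,\dots,x^{k-1})^T$, and let $K$ be an infinitely differentiable probability density supported in $[-1,1]$. Each estimator $\hat m_n(u)$ below is the first coordinate of $\hat S^{-1}\hat T$, for a matrix $\hat S$ and a vector $\hat T$. It is set to zero if $\hat S$ is singular.

### 2.1 Screened Deconvolution

Let $\phi_\varepsilon$ be the characteristic function of $\varepsilon$. For a function $\varphi$ with Fourier transform $\hat\varphi(t)=\int e^{-itx}\varphi(x)\,dx$, put
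$$\varphi^*(x)=\frac1{2\pi}\int e^{itx}\frac{\hat\varphi(t)}{\phi_\varepsilon(t/h)}\,dt. \tag{2.2}$$
Then $E\varphi^*(x+\varepsilon/h)=\varphi(x)$. Let $\mathbf K_i=(Kpp^T)^*((X_i-u)/h)$, and let $\mathbf k_i$ be its first column. For a constant $a\ge2$, the screen is
$$G_i=1\{|\bar X_i-u|\le aw\}.$$

**Estimator A.** Take $\hat S=\sum_{i\in I}G_i\mathbf K_i$ and $\hat T=\sum_{i\in I}G_i\mathbf k_iY_i$.

The other estimators use instruments $Z_s\in\mathbb R^k$. Let $A_j$ be the polynomial of degree $j$ with $EA_j(x+\varepsilon)=x^j$, and let $P_s=(h^{-j}A_j(X_s-u))_{0\le j<k}$. Take
$$\hat S=\sum_sZ_sP_s^T,\qquad \hat T=\sum_sZ_sY_s. \tag{2.3}$$

**Estimator B.** For an integer $1\le\ell\le L$, let $N_i=\{i+3j+2:0\le j<\ell\}$. Use (2.3) with
$$Z_s=\ell^{-1}\sum_{i\in I:\ s\in N_i}G_i\mathbf k_i,\qquad s\equiv2\pmod 3 .$$

### 2.2 Instruments Based on Local Averages

**Estimator C.** Use (2.3) with $Z_i=(Kp)((\bar X_i-u)/h)$, $i\in I$.

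Now suppose that $\xi$ is centered Gaussian with known covariance. Then $\bar X_i=bU_i+R_i+\bar\varepsilon_i$, where $b$ is known and the Gaussian residual $R_i$ is independent of $U_i$. Thus $\bar X_i/b=U_i+D_i'$, with an error $D_i'$ of known law that is independent of $U_i$.

**Estimator D.** Let $K_0$ be a probability density in the Schwartz class whose Fourier transform is supported in $[-1,1]$. Use (2.3) with $Z_i=(K_0p)^*((\bar X_i/b-u)/h)$, $i\in I$. Here (2.2) is formed with the characteristic function of $D_i'$ in place of $\phi_\varepsilon$.

## 3 Performance of the estimators

The first three conditions are in force throughout.

**Condition 1.** *For an integer $k\ge1$ and a constant $B>0$:*

a. *$\sup_x|m^{(j)}(x)|\le B$ for $0\le j\le k$.*

b. *Given $U=\{U_i\}$, the vector $(e_1,\dots,e_n)$ has mean zero, and its covariance matrix has no eigenvalue above $B^2$.*

**Condition 2.** *The $\varepsilon_i$ are iid and independent of $(U,e)$. They have a bounded density $g$, mean zero and finite moments of all orders.*

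**Condition 3.** *The process $\xi$ is strictly stationary. The variable $\xi(0)$ has a density $f$, and $(\xi(0),\xi(t))$ has a density $f_t$ for $t>0$. Moreover:*

a. *$f$ is bounded, and is continuous and positive at $u$.*

b. *$\chi(t)=\sup_{x,y}|f_t(x,y)-f(x)f(y)|$ is at most $C(1+t^{-H})$ and tends to $0$ as $t\to\infty$.*

c. *$f(x)\,E(|\xi(t)-x|^q\mid\xi(0)=x)\le C_qt^{qH}$ for all $x$, $t>0$ and $q\ge1$.*

Condition 1(b) permits heteroscedastic and serially correlated regression errors. It is stronger than $E(Y_i|U_i)=m(U_i)$, since it conditions on the whole path. Condition 3(b) is of the type introduced by Castellana and Leadbetter (1986).

Fix $\eta\in(0,1/2)$ and the laws of $\xi$ and $\varepsilon$. The minimax risk is
$$\mathcal R_n=\inf\Big\{x>0:\ \inf_{\hat m}\ \sup P\big(|\hat m-m(u)|>x\big)\le\eta\Big\}.$$
The supremum is over all $m$ and all conditional laws of $e$ that satisfy Condition 1. Define
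$$h_0=n^{-\frac1{2k+1}},\qquad h_1=\Big(\frac wn\Big)^{\frac1{2k+2\beta+1}},\qquad h_2=\Big(\frac{w\Delta}n\Big)^{\frac1{2k+2\beta+1+1/H}} .$$
Then $\min(h_1,h_2)$ is the solution of $nh^{2k+2\beta+1}L_h=w$.

When $\Delta=n^{-\gamma}$ with $0\le\gamma<1$, we write $w=n^{-\omega}$, so that $\omega=\gamma H/(2H+1)$. The critical values of $\omega$ are
$$\omega_1=\frac1{(2H+1)(2k+2\beta+1)-1},\qquad\omega_2=\frac1{2k+2\beta-2},\qquad\omega_3=\frac1{2k+1}.$$

### 3.1 Achievable Rates

The first result is for ordinary smooth errors.

**Theorem 1.** *Suppose that, for some $\beta,d_0>0$,*
$$|\phi_\varepsilon(t)|\ge d_0(1+|t|)^{-\beta}\quad\text{for all }t. \tag{3.1}$$
*Let $h_*=\max\{h_0,\min(h_1,h_2,w)\}$. Then $\limsup\mathcal R_n/h_*^k\le C$, where $C$ does not depend on the sequence $\Delta_n$.*

*The bound is attained as follows, for a large constant $a$ and a small constant $c$. If $h_*\ge cw$, use estimator C with $h=h_*/c^2$. Otherwise take $h=h_*$, and use A if $cL_h<1$, or B with $\ell=\lfloor cL_h\rfloor$ if $cL_h\ge1$.*

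The law of $\xi$ enters these estimators only through $H$, $a$ and $c$. A further logarithmic factor can be gained for a known Gaussian process.

**Condition 4.** *The process $\xi$ is stationary Gaussian with mean zero, unit variance and correlation $\varrho(t)=\int e^{i\lambda t}S(\lambda)\,d\lambda$. Moreover:*

a. *$S(\lambda)\asymp|\lambda|^{-2H-1}$ for $|\lambda|\ge1$, and $1/S$ is integrable on $[-1,1]$.*

b. *$\varrho(t)$ tends to zero exponentially fast.*

Part (a) implies that $1-\varrho(t)\asymp t^{2H}$ for $0<t\le 1$, that $|\varrho(t)|<1$ for $t>0$, and that $\varrho(t)\to0$. It therefore implies Condition 3. Both parts hold for the Matérn processes of index $H$. The case $H=1/2$ is the Ornstein–Uhlenbeck process, for which $\{U_i\}$ is AR(1) with coefficient $e^{-\Delta}$.

**Theorem 2.** *The following bounds do not require (3.1).*

a. *If $\Delta\to0$, then $\mathcal R_n=O(\max(h_0,w)^k)$. This is attained by estimator C.*

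b. *Suppose that Condition 4 holds, $\Delta=n^{-\gamma}$ with $0<\gamma<1$, and $\omega<\omega_3$. Then $\mathcal R_n=O(w^k(\log n)^{-k/2})$. This is attained by estimator D.*

### 3.2 Optimal Rates

For lower bounds, the smoothness of the error is measured through likelihood ratios.

**Condition 5($\beta$).** *Here $\beta>3/2$ and $\alpha=\beta-1/2$. The density $g$ is positive, and $\Lambda(x)=g(\varepsilon-x)/g(\varepsilon)$ is Hölder smooth of order $\alpha$ as a map from any bounded interval into $L^2$. That is, it has $\lceil\alpha\rceil-1$ derivatives, and the last is Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$.*

For example, let $\varepsilon$ be a sum of $j$ iid standard double exponential variables. Then $g(x)e^{|x|}$ is a polynomial in $|x|$ with positive coefficients. Away from zero, each derivative of $g$ is bounded by a multiple of $g$. The first discontinuous derivative is $g^{(2j-1)}$, which has a single jump. Hence (3.1) and Condition 5($\beta$) both hold with $\beta=2j$. Normal and logistic errors satisfy Condition 5($\beta$) for every $\beta>3/2$.

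**Theorem 3.** *Suppose that Conditions 4(a) and 5($\beta$) hold.*

a. *For each $\kappa>0$ there is $c_\kappa>0$, not depending on the sequence $\Delta_n$, such that for large $n$*
$$\mathcal R_n\ge c_\kappa\max\{h_0,\min(h_1,h_2,wn^{-\kappa})\}^k .$$

b. *If $\Delta=n^{-\gamma}$ with $0<\gamma<1$ and $\omega>\omega_2$, then $\liminf\mathcal R_n\,w^{-k}(\log n)^{k/2}>0$.*

c. *If $k\ge\beta+1/2$, both bounds remain true when the $e_i$ are known to be iid normal with a fixed positive variance, independent of $U$.*

Together these theorems give the main result.

**Theorem 4.** *Suppose that Condition 4 holds and $\Delta=n^{-\gamma}$, $0\le\gamma<1$.*

a. *If (3.1) and Condition 5($\beta$) hold with the same $\beta>3/2$, then*
$$\mathcal R_n\asymp\begin{cases}(w/n)^{k/(2k+2\beta+1)},&0\le\omega\le\omega_1,\\[2pt] (w\Delta/n)^{k/(2k+2\beta+1+1/H)},&\omega_1\le\omega<\omega_2,\\[2pt] w^k(\log n)^{-k/2},&\omega_2<\omega<\omega_3,\\[2pt] n^{-k/(2k+1)},&\omega\ge\omega_3.\end{cases}$$
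*At $\omega=\omega_2$, we have $\mathcal R_n=w^kn^{o(1)}$.*

b. *If Condition 5($\beta$) holds for every $\beta>3/2$, as for normal errors, then the third line holds for $0<\omega<\omega_3$ and the fourth for $\omega\ge\omega_3$.*

**Remarks.**

- The gain is already present for a fixed, geometrically mixing series. Take a Gaussian AR(1) covariate with unit variance and fixed coefficient $\rho\in[1/e,1)$, and errors as in Theorem 4(a). By Theorems 1 and 3(a), $\mathcal R_n$ eventually lies between two multiples of $\{(1-\rho)^{1/4}/n\}^{k/(2k+2\beta+1)}$, with factors free of $\rho$. The effective sample size is thus $n(1-\rho)^{-1/4}$.
- Since $\gamma<1$, all four phases occur exactly when $H(2k-1)>1$. In the last phase, measurement error does not affect the rate.
- The estimators are tuned with knowledge of $k$, $H$ and $\Delta$; adaptation is not treated. The lower bounds do not cover errors with restricted support, such as gamma errors.

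## 4 Proofs

Constants $C$ do not depend on $n$, $\Delta$, $m$ or the law of $e$. Dependence on $a$ is shown by a subscript. The terms $O$, $O_p$ and $o_p$ may depend on $a$ and $c$, and are uniform over Condition 1.

### 4.1 Upper Bounds

Put $x_i=(U_i-u)/h$, $D_i=\bar X_i-U_i$ and $\theta=(h^jm^{(j)}(u)/j!)_{0\le j<k}$. The Taylor remainder $r(x)=m(x)-\theta^Tp((x-u)/h)$ satisfies $|r(x)|\le B|x-u|^k$.

For $i\in I$ and a random variable $\Phi\ge0$, write $\|\Phi\|_*=\sup_xf(x)E(\Phi\mid U_i=x)$. Condition 3(c) and the Marcinkiewicz–Zygmund inequality give, for $q\ge1$ and $s>i$,
$$\big\||D_i|^q\big\|_*\le C_qw^q,\qquad\big\||U_s-U_i|^q\big\|_*\le C_q((s-i)\Delta)^{qH}. \tag{4.1}$$

**Lemma 4.1.**

(i) *If $V$ is a random variable bounded below by a constant $y>0$, then*
$$E\big[\Phi\,1\{|U_i-u|\le aV\}\big]\le2(a+1)^2y^{-1}\|\Phi V^2\|_* .$$

(ii) *For $i\le s\le i+3L$ and $0\le q\le2k$, we have $EG_i|U_s-u|^q\le C_aw^{q+1}$.*

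(iii) *Let $S_0=\sum_{i\in I}(Kpp^T)(x_i)$. If $h\to0$ and $nh\to\infty$, then $S_0/(nh)$ tends in probability to the positive definite matrix $\Omega=\frac13f(u)\int Kpp^T$.*

**Proof.** In (i), which holds for any $a>0$, bound the indicator by $(a+1)^2V^2(y+|U_i-u|)^{-2}$ and integrate over $U_i$.

For (ii), take $V=w+|D_i|+|U_s-U_i|$. When $G_i=1$, both $|U_i-u|$ and $|U_s-u|$ are at most $aV$. Apply (i) with $y=w$, and then (4.1).

In (iii), the mean converges by Condition 3(a). Each entry has variance at most $C/(nh)+Cn^{-1}\sum_{j\le n}\chi(j\Delta)$. For every $t_0\ge1$, the second term is at most $Ct_0/(n\Delta)+C\sup_{t>t_0}\chi(t)$, because $H<1$. So it tends to zero. ∎

**Lemma 4.2.** *Consider estimator B, C or D with $h\to0$, and suppose that*
$$\sum_sE|Z_s|^2(1+|U_s-u|)^{2k}=O(n^2h^{2k+2}). \tag{4.2}$$
*Then*
$$\hat S=\sum_sZ_sp(x_s)^T+o_p(nh),\qquad\hat T-\hat S\theta=\sum_sZ_sr(U_s)+O_p(nh^{k+1}).$$

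**Proof.** Conditioning on $(U,\varepsilon)$ and using Condition 1(b) gives $\sum Z_se_s=O_p(nh^{k+1})$.

The index $s$ runs through one residue class modulo 3, and no instrument involves a measurement error from that class. Given $U$ and the other measurement errors, the variables $A_j(X_s-u)-(U_s-u)^j$ are therefore independent and centered. Their variances are at most $C(1+|U_s-u|)^{2k}$. Hence
$$\sum_sZ_s\{A_j(X_s-u)-(U_s-u)^j\}=O_p(nh^{k+1}).$$
This sum enters $\hat S\theta$ with a bounded coefficient. It enters $\hat S$ with coefficient $h^{-j}$, where $j\le k-1$. ∎

**Proof of Theorems 1 and 2(a).** We show for each estimator that
$$\hat T-\hat S\theta=O_p(nh^{k+1}),\qquad \frac{\hat S-S_0}{nh}=\Theta_n+o_p(1),\qquad E|\Theta_n|\le C(a^{-2}+c^H)+C_ac. \tag{4.3}$$
This suffices. Choose $a$ large and then $c$ small. By Markov's inequality and Lemma 4.1(iii), $|nh\hat S^{-1}|\le2|\Omega^{-1}|$ with probability at least $1-\eta/2$ for large $n$. The first part of (4.3) then bounds $\hat S^{-1}\hat T-\theta$ by a multiple of $h^k$, with probability at least $1-\eta$.

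*Estimator C.* For Theorem 2(a), take $h=\max(h_0,w)/c$. In both theorems $w\le ch$, $h\ge h_0$ and $h\to0$.

Let $V=h+|D_i|$. Both $Z_i$ and $K(x_i)$ vanish unless $|U_i-u|\le V$. Moreover $|Z_i-(Kp)(x_i)|\le C|D_i|/h$. Lemma 4.1(i), with $a=1$ and $y=h$, and (4.1) give
$$E|Z_i|^2(1+|U_i-u|)^{2k}\le Ch,\qquad E|Z_ir(U_i)|\le Ch^{k+1},$$
$$E|Z_i-(Kp)(x_i)|\,|p(x_i)|\le Cw\le Cch .$$
Since $nh^{2k+1}\ge1$, (4.2) holds, and (4.3) follows from Lemma 4.2.

*Facts common to A and B.* Here $h=h_*<cw$, so
$$nh^{2k+1}\ge1,\qquad nwh^{1-2\beta}\le L_h\,n^2h^{2k+2}. \tag{4.4}$$
Let $\mathcal H$ be generated by $U$ and the $\varepsilon_s$ with $s\equiv1\pmod3$. The screens are $\mathcal H$-measurable. Given $\mathcal H$, the $\mathbf K_i$ are independent with means $(Kpp^T)(x_i)$. By Plancherel's identity, (3.1) and the boundedness of $g$,
$$E(|\mathbf K_i|^2\mid\mathcal H)\le Ch^{1-2\beta}. \tag{4.5}$$
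If $|x_i|\le1$ and $G_i=0$, then $|D_i|>(a-1)w$. So (4.1) yields
$$P(|x_i|\le1,\ G_i=0)\le Ch/a^2. \tag{4.6}$$

*Estimator A.* Now $L_h<1/c$. Consider $\hat S$ and
$$\hat T-\hat S\theta=\sum G_i\mathbf k_ie_i+\sum G_i\{\mathbf k_im(U_i)-\mathbf K_i\theta\}.$$
Both $m$ and $\theta$ are bounded. By (4.5), Lemma 4.1(ii) and Condition 1(b), each of the two statistics differs from its conditional mean given $\mathcal H$ by a term with second moment at most $C_anwh^{1-2\beta}$. This is $O(n^2h^{2k+2})$ by (4.4).

The conditional means are $\sum G_i(Kpp^T)(x_i)$ and $\sum G_i(Kp)(x_i)r(U_i)$. By (4.6), the first is within $Cnh/a^2$ of $S_0$ in $L^1$. The second has $L^1$ norm at most $Cnh^{k+1}$. This proves (4.3).

*Estimator B.* Now $\ell\ge cL_h/2$ and $(3\ell\Delta)^H\le(3c)^Hh$. Separating the conditional variance from the conditional mean,
$$E(|Z_s|^2\mid\mathcal H)\le\frac C\ell\sum_{i:\,s\in N_i}\Big(\frac{h^{1-2\beta}}{\ell}G_i+1\{|x_i|\le1\}\Big).$$
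By Lemma 4.1(ii) and (4.1), the left side of (4.2) is at most $C_an(wh^{1-2\beta}/\ell+h)$. Thus (4.2) follows from (4.4).

For a function $F$, let $\bar F_i$ be the average of $F(U_s)$ over $s\in N_i$. Then
$$\sum_sZ_sF(U_s)=\sum_iG_i(Kp)(x_i)\bar F_i+\sum_iG_i\{\mathbf k_i-(Kp)(x_i)\}\bar F_i. \tag{4.7}$$
By (4.5), the last sum has second moment at most $Ch^{1-2\beta}\sum_iEG_i\bar F_i^2$. We bound this using Lemma 4.1(ii), (4.4) and $L_h\le w^{-2}$.

For $F=r$, the bound is $C_an^2h^{2k+2}w^{2k-2}\le C_an^2h^{2k+2}$. For $F(x)=((x-u)/h)^j$ with $j<k$, it is
$$C_an^2h^{2k+2}w^{-2}(w/h)^{2k-2}\le C_a(nh)^2(h/w)^2\le C_a(nh)^2c^2 .$$

It remains to treat the first sum on the right of (4.7). For $s\in N_i$, (4.1) gives
$$E\,1\{|x_i|\le1\}|r(U_s)|\le Ch^{k+1},\qquad E\,1\{|x_i|\le1\}|p(x_s)-p(x_i)|\le Cc^Hh .$$
Together with (4.6) and Lemma 4.2, these bounds prove (4.3). ∎

The next lemma is needed for both estimator D and the lower bounds. Fix an infinitely differentiable function $\psi$ supported in $(-1,1)$, with $0\le\psi\le1=\psi(0)$. Let $\Sigma$ be the covariance matrix of finitely many $U_s$, and put $|v|_\Sigma^2=v^T\Sigma^{-1}v$.

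**Lemma 4.3.** *Assume Condition 4(a). For real $\ell\in[1,L]$, the vector $v^\ell=(\psi(s/\ell))_s$ satisfies $|v^\ell|_\Sigma\le C(\ell\Delta)^{-H}$.*

**Proof.** Let $T=\ell\Delta\le2$. For a real vector $y$, Fourier inversion gives
$$y^Tv^\ell=\frac1{2\pi}\int T\hat\psi(T\lambda)\sum_sy_se^{i\lambda s\Delta}\,d\lambda .$$
By the Cauchy–Schwarz inequality,
$$(y^Tv^\ell)^2\le y^T\Sigma y\int\frac{T^2|\hat\psi(T\lambda)|^2}{S(\lambda)}\,d\lambda\le CT^{-2H}\,y^T\Sigma y .$$
Take $y=\Sigma^{-1}v^\ell$. ∎

**Proof of Theorem 2(b).** Choose $\kappa>0$ such that $n\Delta$ and $nw^{2k+1}$ both exceed $n^{5\kappa}$. Let $h=C_1w/\sqrt{\log n}$.

We have $b=1+O(w^2)$, $\operatorname{Var}R_i\le Cw^2$ and $Lh\to\infty$. The reciprocal of the characteristic function of $D_i'/h$ is the exponential of
$$\frac{t^2\operatorname{Var}R_i}{2b^2h^2}-L\log\phi_\varepsilon\Big(\frac t{bLh}\Big).$$
By Condition 2, this function and its first $k+2$ derivatives are bounded by $Cw^2/h^2$ on $[-1,1]$ for large $n$. If $C_1$ is large, integration by parts in (2.2) therefore gives $|Z_i|\le Cn^\kappa(1+|x_i+D_i'/h|)^{-k-2}$. It follows that
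$$|Z_i|(1+|x_i|)^k\le Cn^\kappa(1+|D_i'|/h)^{k+2}(1+|x_i|)^{-2}.$$
Every moment of $D_i'/h$ is bounded by a power of $\log n$. In second moments we may therefore replace $(1+|D_i'|/h)^{k+2}$ by $n^\kappa$, at a cost $O(n^{-10})$. In particular the left side of (4.2) is $O(n^{1+4\kappa}h)$, so (4.2) holds.

Let $V_i$ be a coordinate of $Z_ip(x_i)^T$ or of $h^{-k}Z_ir(U_i)$. The same bound and Condition 3(b) give
$$EV_i^2\le Cn^{4\kappa}h,\qquad |\operatorname{Cov}(V_i,V_j)|\le Cn^{4\kappa}h^2\{1+(|i-j|\Delta)^{-H}\}\quad(i\ne j).$$

Suppose that $|i-j|\Delta>\log^2n$. Then $V_i$ and $V_j$ involve disjoint sets of measurement errors, and depend on $U$ only through $(U_i,R_i)$ and $(U_j,R_j)$. The coefficient of $U_i$ in $R_i$ is $-b$, so Lemma 4.3 with $\ell=1$ shows that $\operatorname{Var}R_i\ge\Delta^{2H}/C$. By Condition 4(b), the canonical correlations of the two pairs are $O(n^{-10})$. For jointly Gaussian vectors, the largest canonical correlation bounds the correlation of all square integrable functions (Kolmogorov and Rozanov, 1960). Hence
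$$\operatorname{Var}\Big(\frac1{nh}\sum V_i\Big)\le Cn^{4\kappa}\Big(\frac1{nh}+\frac{\log^2n}{n\Delta}\Big)+o(1)\to0 .$$

Since $E(Z_i|U_i)=(K_0p)(x_i)$, we conclude that
$$\frac1{nh}\sum Z_ip(x_i)^T\to\frac{f(u)}3\int K_0pp^T\ \text{ in probability},\qquad\sum Z_ir(U_i)=O_p(nh^{k+1}).$$
Lemma 4.2 completes the proof. ∎

### 4.2 Lower Bounds

By rescaling $Y$, we may take $B=2$. We compare $m=0$ with a perturbation $m=\delta$. If the Kullback–Leibler divergence between the two laws of the data is below a small constant depending on $\eta$, then Pinsker's inequality gives $\mathcal R_n\ge|\delta(u)|/2$.

Additional data can only increase the divergence. So we extend the sample by $O(L)$ indices at each end, and ignore boundary effects.

Let $h\le w$, let $M$ be an even integer and let $c_0>0$ be small. Define
$$\Psi(x)=c_0h^k\psi\Big(\frac{2(x-u)}h\Big),\qquad\delta(x)=\sum_{|j|\le M/2}b_j\Psi(x-jh),\qquad b_j=(-1)^j\frac{\binom M{M/2+j}}{\binom M{M/2}} .$$
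The translates have disjoint supports and $|b_j|\le1$. Thus $\delta(u)=\|\delta\|_\infty=c_0h^k$, and $\delta$ satisfies Condition 1(a) for small $c_0$, whatever $M$ is. The $b_j$ are proportional to the weights of an $M$th difference. So for a smooth function $F$ with values in a Hilbert space,
$$\Big\|\sum_jb_jF(jh)\Big\|\le h^M\sup_{|\zeta|\le Mh}\|F^{(M)}(\zeta)\|. \tag{4.8}$$

Let $\mathcal G_t$ be generated by all the $X_s$ and by those $U_s$ with $|s-t|\ge L$. Put
$$\mathcal J(\delta)=\max_tE\big[E(\delta(U_t)\mid\mathcal G_t)^2\big].$$

**Lemma 4.4.** *For small $c_0$, there are two models satisfying Condition 1, with $m=\delta$ and $m=0$, whose divergence is at most $Cn\mathcal J(\delta)$.*

**Proof.** Let $\nu$ be the uniform law on the $2L$ vectors in $\mathbb R^L$ that have one coordinate $\pm\sqrt L$ and all others zero. It is symmetric, with identity covariance matrix. Since $h\le w$, we may assume $4\sqrt L\|\delta\|_\infty\le1$.

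Divide time into blocks of length $L$, and toss an independent fair coin for each block. Call a block *active* if its coin shows heads and the next coin shows tails. A block is active with probability $1/4$, and adjacent blocks are never both active.

Given $U$ and the coins, generate the blocks of responses independently. In the model with $m=0$, every block has law $\nu$. In the other model, inactive blocks have law $\nu$, while an active block $\mathcal B$ has $\nu$-density
$$1+4\sum_{t\in\mathcal B}\delta(U_t)y_t .$$
An active block has means $4\delta(U_t)$ and identity second moment matrix. Hence $E(Y_t|U)=\delta(U_t)$. The coins add a covariance matrix whose absolute row sums are at most $12L\|\delta\|_\infty^2<1$. So Condition 1(b) holds.

Reveal the coins and apply the chain rule over blocks. Let $\mathcal F$ be generated by $X$, the coins and the responses preceding an active block $\mathcal B$. The density above is linear in $\delta(U_t)$. So the conditional law of that block given $\mathcal F$ has chi-squared divergence
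$$16\sum_{t\in\mathcal B}E(\delta(U_t)\mid\mathcal F)^2$$
from $\nu$. The preceding responses depend on $U$ only through earlier active blocks, which lie at distance more than $L$ from $t$. Therefore $E(\delta(U_t)\mid\mathcal F,\mathcal G_t)=E(\delta(U_t)\mid\mathcal G_t)$ when $\mathcal B$ is active. Jensen's inequality finishes the proof. ∎

When $k\ge2$, the same proof works with $\nu$ uniform on $\{-1,1\}^L$, so the responses may be taken binary.

To bound $\mathcal J(\delta)$, relabel time so that $t=0$ and write $\mathcal G=\mathcal G_0$. All products below are over subsets of $\{|s|<L\}$. Put
$$\Lambda_s(x)=\frac{g(\varepsilon_s-x)}{g(\varepsilon_s)},\qquad\Gamma(v)=\exp\big(-v^T\Sigma^{-1}U-\tfrac12v^T\Sigma^{-1}v\big).$$
For real $z$, define the seminorm $\|F\|_z^2=E[\Psi(U_0+z)|F|^2]/\int\Psi$.

For complex $v$, we have $|\Gamma(v)|^2=\Gamma(2\operatorname{Re}v)\exp(|\operatorname{Re}v|_\Sigma^2+|\operatorname{Im}v|_\Sigma^2)$. Weighting by $\Gamma(2\operatorname{Re}v)$ merely translates $U_0$, whose density is bounded by one. So for any function $F$ of the measurement errors,
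$$\|\Gamma(v)F\|_z^2\le\exp\big(|\operatorname{Re}v|_\Sigma^2+|\operatorname{Im}v|_\Sigma^2\big)\,\|F\|^2, \tag{4.9}$$
where $\|\cdot\|$ is the usual $L^2$ norm.

Call $\Pi(v)$ a *translate family* if $\Pi(v)=\Phi(\varepsilon-v)/\prod_sg(\varepsilon_s)$ for an integrable function $\Phi$ of the coordinates $|s|<L$. An example is $\prod_s\Lambda_s(v_s)$, which equals 1 at $v=0$.

**Lemma 4.5.** *For every translate family $\Pi$ and every $\ell\in[1,L]$,*
$$\big\|E(\delta(U_0)\Pi(0)\mid\mathcal G)\big\|\le\frac{c_0h^{k+1}}{\sqrt w}\,Q(\Pi,\ell),$$
*where*
$$Q(\Pi,\ell)=\sup_{0\le z\le w}\Big\|\sum_jb_j\,(\Gamma\Pi)(jhv^\ell+zv^L)\Big\|_z .$$

**Proof.** Let $v$ be supported in $\{|s|<L\}$. The substitution $(U,\varepsilon)\mapsto(U+v,\varepsilon-v)$ leaves every $\mathcal G$-measurable variable unchanged. A change of variables therefore gives
$$E\{\Psi(U_0-jh)\Pi(0)\mid\mathcal G\}=E\{\Psi(U_0+v_0-jh)(\Gamma\Pi)(v)\mid\mathcal G\}.$$
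Take $v=jhv^\ell+zv^L$, so that $v_0-jh=z$. Multiply by $b_j$, sum over $j$ and average over $z\in[0,w]$. Writing $W(z)$ for the sum in the definition of $Q$, we obtain
$$E(\delta(U_0)\Pi(0)\mid\mathcal G)=E\Big(\frac1w\int_0^w\Psi(U_0+z)W(z)\,dz\Bigm|\mathcal G\Big).$$
By the Cauchy–Schwarz inequality, the square of the inner average is at most $w^{-2}(\int\Psi)\int_0^w\Psi(U_0+z)W(z)^2dz$. Take expectations and use $\int\Psi\le c_0h^{k+1}$. ∎

**Lemma 4.6.** *Let $(F_s,F_s')$ be independent pairs of complex random variables with $EF_s=EF_s'=1$. Put $d_1^2=\sum\|F_s-1\|^2$ and $d_2^2=\sum\|F_s'-F_s\|^2$. Then*
$$\Big\|\prod F_s\Big\|\le e^{d_1^2/2},\qquad\Big\|\prod F_s'-\prod F_s\Big\|\le d_2\exp\{d_1^2+(1+d_2)^2\}.$$

**Proof.** The first bound follows from $\|F_s\|^2=1+\|F_s-1\|^2$. It shows that the polynomial $\prod\{F_s+y(F_s'-F_s)\}$ has norm at most $\exp(d_1^2+|y|^2d_2^2)$ for complex $y$. Bound its derivative on $[0,1]$ by Cauchy's estimate on circles of radius $1/d_2$. ∎

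The next lemma is the main step. Each error density has a rough part, which carries information about the fine position of the path. The lemma shows that, in effect, only the nearest $L_h$ errors contribute.

**Lemma 4.7.** *Fix an even $M$ with $2H(M-\alpha)>1$. For $h\le w$,*
$$\mathcal J(\delta)\le C_Mc_0^2\,\frac{h^{2k+2}}w\Big\{L_hh^{2\beta-1}+(h/w)^{2M}\Big\}.$$

**Proof.** Constants may depend on $M$. Put
$$\mu^2=L_hh^{2\alpha},\qquad \ell_j=\min(2^jL_h,L),\qquad\sigma_j=(\ell_j\Delta)^H,\qquad\tau_s=h\max(1,|s|/L_h)^H .$$
Let $J$ be the first $j\ge0$ with $\ell_j=L$. Since $(L_h\Delta)^H\ge h$, we have
$$h\le h(\ell_j/L_h)^H\le\sigma_j\le2w,\qquad\tau_s\le2w\ \ (|s|\le L),\qquad\sum_s\tau_s^{2\alpha-2M}\le C\mu^2h^{-2M}. \tag{4.10}$$

*Step 1: smoothing the error densities.* Let $\varphi$ be a smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Define $\tilde\Lambda_s(x)=\int\Lambda_s(x+\tau_sy)\varphi(y)\,dy$. Both $\Lambda_s(x)$ and $\tilde\Lambda_s(x)$ have mean one. By Condition 5($\beta$) and Taylor's formula, for bounded $x$ and $1\le i\le M$,
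$$\|\Lambda_s(x)-1\|\le C|x|,\qquad\|\tilde\Lambda_s(x)-\Lambda_s(x)\|\le C\tau_s^\alpha,\qquad\|\tilde\Lambda_s^{(i)}(x)\|\le C(1+\tau_s^{\alpha-i}). \tag{4.11}$$

Put $\ell_{-1}=0$. For $-1\le j\le J$, consider the translate families
$$\Pi_j(v)=\prod_{|s|<\ell_j}\tilde\Lambda_s(v_s)\prod_{\ell_j\le|s|<L}\Lambda_s(v_s).$$
They satisfy
$$1=\sum_{j=-1}^{J-1}(\Pi_j-\Pi_{j+1})(0)+\Pi_J(0). \tag{4.12}$$
We apply Lemma 4.5 to each term, with its own $\ell$. All arguments $v_s$ that occur are $O(w)$. Since $\alpha>1$, each factor is then within $Cw$ of 1 in $L^2$. Since $Lw^2\le2$, Lemma 4.6 shows that every product of such factors has bounded norm.

*Step 2: differences of the smoothed factors.* For $0\le j\le J$ and $0\le z\le w$, let
$$F_j(\zeta)=\Gamma(\zeta v^{\ell_j}+zv^L)\prod_{|s|<\ell_j}\tilde\Lambda_s(\zeta v_s^{\ell_j}+zv_s^L).$$
We claim that
$$\Big\|\sum_ib_iF_j(ih)\Big\|_z\le C\{(h/\sigma_j)^M+\mu\}. \tag{4.13}$$

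Fix $|\zeta|\le Mh$. In $F_j(\zeta+y)$, replace each factor $\tilde\Lambda_s$ by its Taylor polynomial $T_s(y)$ of degree $M$ at $y=0$. The result is an entire function of $y$ with the same $M$th derivative at zero. Each $T_s(y)$ has mean one. For complex $|y|\le2w$, (4.11) gives
$$\|T_s(y)-1\|\le C\Big\{w+\tau_s^\alpha\sum_{i=0}^M(|y|/\tau_s)^i\Big\}\le C\big(w+\tau_s^{\alpha-M}|y|^M\big).$$
By (4.10), it follows that $\sum_s\|T_s(y)-1\|^2\le C\{1+\mu^2(|y|/h)^{2M}\}$.

This sum is bounded for $|y|\le y_0:=\min(\sigma_j,h\mu^{-1/M})$. On the same disc, the exponent in (4.9) is bounded, by Lemma 4.3 and $h\le\sigma_j$. So the entire function has bounded seminorm there, and Cauchy's estimate gives $\|F_j^{(M)}(\zeta)\|_z\le Cy_0^{-M}$. Now (4.13) follows from (4.8).

*Step 3: summing over scales.* Let $\lambda_j=\mu\,2^{j(1/2+\alpha H)}$. Then $\sum_{|s|<\ell_{j+1}}\tau_s^{2\alpha}\le C\lambda_j^2$.

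For the term $j=-1$ of (4.12), no cancellation is needed. The triangle inequality, (4.9), (4.11) and Lemmas 4.3 and 4.6 give
$$Q(\Pi_{-1}-\Pi_0,\ell_0)\le C\mu .$$

Let $0\le j<J$. Since $v^{\ell_j}$ vanishes for $|s|\ge\ell_j$,
$$\{\Gamma(\Pi_j-\Pi_{j+1})\}(\zeta v^{\ell_j}+zv^L)=F_j(\zeta)\,O_j ,$$
where $O_j$ does not depend on $\zeta$ and involves only the $\varepsilon_s$ with $|s|\ge\ell_j$. Thus $O_j$ is independent of $(U,F_j)$. It is a difference of two products whose factors differ only for $\ell_j\le|s|<\ell_{j+1}$. So $\|O_j\|\le C\lambda_j$, by (4.11) and Lemma 4.6. With (4.13) and (4.10), this gives
$$Q(\Pi_j-\Pi_{j+1},\ell_j)\le C(2^{-jHM}+\mu)\lambda_j .$$
By the choice of $M$, we have $\sum_j2^{-jHM}\lambda_j\le C\mu$. Also
$$\sum_{j<J}\lambda_j\le C\mu(L/L_h)^{1/2+\alpha H}=C\sqrt L\,\tau_L^\alpha\le Cw^{\alpha-1}\le C .$$

Finally, $Q(\Pi_J,L)\le C\{(h/w)^M+\mu\}$ by (4.13). The sum of all the $Q$'s is therefore at most $C\{\mu+(h/w)^M\}$. The result follows from (4.12) and Lemma 4.5. ∎

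In the third phase one scale is enough, but $M$ must grow with $n$.

**Lemma 4.8.** *Let $\Delta=n^{-\gamma}$ with $0<\gamma<1$, and let $\kappa>0$. Let $M$ be even with $\log n\le M\le\log n+2$, and let $h=c_1w/\sqrt M$. If $c_1>0$ is small enough, then for large $n$*
$$\mathcal J(\delta)\le Cc_0^2\big(n^{-1}+n^\kappa w^{2k+2\beta-2}\big).$$

**Proof.** Here constants do not depend on $M$ or $c_1\le1$. Apply Lemma 4.5 with $\Pi(v)=\prod\Lambda_s(v_s)$ and $\ell=L$.

Let $T_s$ now be the Taylor polynomial of $\Lambda_s$ at zero, of degree $\lceil\alpha\rceil-1$. Put $F(\zeta)=\Gamma(\zeta v^L)\prod T_s(\zeta v_s^L)$. This function is entire. By (4.9) and Lemmas 4.3 and 4.6,
$$\|F(\zeta)\|_z\le\exp(C|\zeta|^2/w^2),\qquad|\zeta|\le1 .$$
Note that $w\sqrt M\to0$. Cauchy's estimate on circles of radius $w\sqrt M$, together with (4.8), gives
$$\Big\|\sum_jb_jF(z+jh)\Big\|_z\le h^MM!\,(w\sqrt M)^{-M}e^{CM}\le(c_1e^C)^M .$$
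This is at most $n^{-1}$ for small $c_1$.

For real $|\zeta|\le w+Mh=w(1+c_1\sqrt M)$, Condition 5($\beta$), (4.9) and Lemma 4.6 give
$$\|(\Gamma\Pi)(\zeta v^L)-F(\zeta)\|_z\le C\sqrt L\,|\zeta|^\alpha e^{C\zeta^2/w^2}\le Cw^{\alpha-1}M^{\alpha/2}e^{Cc_1^2M}.$$
Summing over the $M+1$ nodes, we obtain $Q(\Pi,L)\le n^{-1}+n^{\kappa/2}w^{\alpha-1}$ for small $c_1$ and large $n$. It remains to use $h^{2k+2}/w\le w^{2k+1}$ and $2\alpha-2=2\beta-3$. ∎

**Proof of Theorem 3.** First take iid standard normal $e_i$, reveal $U$, and compare $m=0$ with $m=\Psi$ at $h=h_0$. The divergence is $\frac n2E\Psi(U_1)^2\le Cc_0^2$. So $\mathcal R_n$ is at least a multiple of $h_0^k$.

For the rest of (a), take $h=\min(h_1,h_2,wn^{-\kappa})$. Then $nh^{2k+2\beta+1}L_h\le w$. Choose $M$ in Lemma 4.7 so that also $2M\kappa\ge1$. That lemma gives $n\mathcal J(\delta)\le Cc_0^2$. Apply Lemma 4.4 with $c_0$ small.

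For (b), the assumption $\omega>\omega_2$ means that $nw^{2k+2\beta-2}\le n^{-\kappa}$ for some $\kappa>0$. Lemma 4.8 gives $n\mathcal J(\delta)\le Cc_0^2$ with $h\asymp w/\sqrt{\log n}$. Apply Lemma 4.4 again.

For (c), we replace Lemma 4.4 by a direct bound. Rescale so that $Y_t=\delta(U_t)+e_t$ with $e_t$ iid $N(0,1)$. If $|\vartheta|\le1$ and $\vartheta'$ is an independent copy of $\vartheta$, then the normal location mixture over $\vartheta$ has chi-squared divergence
$$Ee^{\vartheta\vartheta'}-1\le(E\vartheta)^2+E\vartheta^4$$
from $N(0,1)$. By the chain rule and Jensen's inequality, the divergence from the model with $m=0$ is therefore at most
$$\sum_t\Big\{E\big[E(\delta(U_t)\mid\mathcal G_t,Y_1,\dots,Y_{t-1})^2\big]+E\delta(U_t)^4\Big\}.$$

Given $\mathcal G_t$, only the last $L-1$ of these responses carry information about $U_t$. Their conditional mutual information with $U_t$ is at most $\frac L2E\delta(U_1)^2$. By Pinsker's inequality, omitting them changes the conditional mean by at most $L\|\delta\|_\infty^2E\delta(U_1)^2$ in mean square. So the divergence is at most
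$$Cn\mathcal J(\delta)+Cc_0^4\,nLMh^{4k+1}.$$

In case (a), $M$ is fixed and $nLh^{4k+1}\le2h^{2k-2\beta}/w\le2$, because $k\ge\beta+1/2$ and $h\le w$. In case (b), $nLMh^{4k+1}\le2Mnw^{2k+2\beta-2}\to0$. This proves (c). ∎

**Proof of Theorem 4.** Since $\beta>3/2$, we have $\omega_1<\omega_2<\omega_3$. Direct calculation shows that $h_1\le h_2$ exactly when $\omega\le\omega_1$, and that $w\le h_0$ exactly when $\omega\ge\omega_3$.

Let $h=\min(h_1,h_2)$, the solution of $nh^{2k+2\beta+1}L_h=w$. Since $L_w=w^{-2}$, we have $h<w$ exactly when $\omega<\omega_2$. In that case $h/w$ is a negative power of $n$, and $nh^{2k+1}\ge w^3h^{-2\beta}\ge1$, so that $h\ge h_0$.

Theorems 1 and 3(a), with $\kappa$ small, now give the first, second and fourth lines of (a). Letting $\kappa$ be arbitrarily small gives the statement at $\omega_2$. The third line follows from Theorems 2(b) and 3(b).

For (b), choose $\beta$ so large that $\omega_2<\omega$, and combine Theorems 2 and 3. ∎
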